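\documentclass[12pt]{article}
\usepackage[left=20mm,right=20mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\ba}{{\bm{\alpha}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ny}{N_{\y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

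\title{Reweighted truncation preconditioners for stochastic Galerkin finite element discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Galerkin discretizations of parametric elliptic equations lead to systems of $\Ny$ coupled spatial problems, which are usually preconditioned by repeated solves with the mean stiffness matrix. We consider an affine diffusion coefficient $a_0+\sum_{m=1}^M a_my_m$ with $\sum_m|a_m|\le(1-\eps)a_0$ and complete polynomials of degree $k$. The parameter distributions satisfy a condition that we verify for the uniform and centered truncated Gaussian laws on $[-1,1]$. The Gauss--Seidel truncation preconditioner of Bespalov, Loghin and Youngnoi can have a condition number of order $\min\{\eps^{-1},(k+1)^2\}$. We show that a change of its scalar weights gives the square root of this quantity at the same cost, provided that the discarded terms have relative size $O(\sqrt\eps+1/(k+1))$. A layered version has condition number at most $92$, even for $\eps=0$, and uses $O(\Ny\min\{\eps^{-1/4},\sqrt{1+k/M}\})$ mean solves. For uniform parameters, we prove that this cost has the optimal worst-case order whenever $k\le M^2$ or $\eps\ge M^{-2}$. The lower bound applies to methods built from mean solves, stiffness matrix products and linear combinations; the worst case includes parameter-dependent loads and disconnected domains.
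\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

The stochastic Galerkin finite element method (SGFEM) is a standard tool for propagating uncertainty through partial differential equations; see \cite[Chapter~9]{LPS}. It couples all polynomial chaos coefficients of the solution in one linear system, so its efficiency depends largely on the available preconditioners. Many of these are known to be insensitive to the discretization parameters. This paper is concerned with their behavior when the random fluctuations are almost as large as the mean.

Our model problem is
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(\x,\y)\nabla u(\x,\y))=f\ \ \text{in }\Omega,\qquad u=0\ \ \text{on }\partial\Omega,
\end{equation}
where $\y\in[-1,1]^M$ and, for some $\tau\in[0,1]$,
\begin{equation}\label{eq:a}
a(\x,\y)=a_0(\x)+\sum_{m=1}^Ma_m(\x)y_m,\qquad \sum_{m=1}^M|a_m|\le\tau a_0\ \ \text{a.e. in }\Omega .
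\end{equation}
We write $\eps:=1-\tau$. With complete polynomials of degree at most $k$, the SGFEM gives a system $A\bu=\bff$ with $\Ny=\binom{M+k}{k}$ block rows and
\begin{equation}\label{eq:A}
A=I\otimes K_0+\sum_{m=1}^MG_m\otimes K_m ,
\end{equation}
where $K_m$ is the stiffness matrix of $a_m$. We call one application of $K_0^{-1}$ a \emph{mean solve} and use it as the unit of cost.

The mean-based preconditioner $P_0:=I\otimes K_0$ is due to Ghanem and Kruger \cite{GK} and was analyzed by Powell and Elman \cite{PE}. Kub\'inov\'a and Pultarov\'a \cite{KP} sharpened that analysis using the pointwise condition in \eqref{eq:a}. For uniform parameters, their bounds give the condition number estimate $\kappa(P_0^{-1}A)=O(\min\{\eps^{-1},(k+1)^2\})$. The preconditioned conjugate gradient (PCG) method therefore reduces the error by a fixed factor with
\begin{equation}\label{eq:old}
O\big(\Ny\min\{\eps^{-1/2},\,k+1\}\big)\quad\text{mean solves.}
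\end{equation}

Fewer iterations are observed with the Kronecker product preconditioner of Ullmann \cite{U} and with the hierarchical and block triangular preconditioners of \cite{SGP,SG,ZLX}; see \cite{LOS} for a recent application to optimal control. Pultarov\'a \cite{P} bounded the strengthened Cauchy--Schwarz constants for splittings by polynomial degree and applied them to two-level and multilevel methods. Such methods are well suited to small $k/M$. Indeed, a recursion that visits the next lower degree twice costs of order $\sum_{j\le k}2^{k-j}\binom{M+j}{j}$ mean solves, which is $O(\Ny)$ for $k\le M/2$ but exponential in $k$ for fixed $M$. We know of no earlier bound, uniform in $M$ and $k$, that improves the exponent of $\eps$ in \eqref{eq:old}.

Our starting point is the work of Bespalov, Loghin and Youngnoi \cite{BLY} on the truncation preconditioner $P_r$ and its symmetric block Gauss--Seidel (SBGS) approximation $\tilde P_r$:
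\[
P_r:=P_0+\sum_{m=1}^rG_m\otimes K_m,\qquad
\tilde P_r:=\Big(P_0+\sum_{m=1}^rL_m\otimes K_m\Big)P_0^{-1}\Big(P_0+\sum_{m=1}^rL_m^T\otimes K_m\Big).
\]
Here $L_m$ is the lower triangular part of $G_m$. For $a_0=1$ and $\tau<1$, their main theorem gives
\begin{equation}\label{eq:BLY}
\kappa(P_r^{-1}A)\le\frac{1+\tau}{1-\tau}\cdot\frac{1+\tau_r}{1-\tau_r},\qquad
\tau_r:=\Big\|\sum_{m=1}^r|a_m|\Big\|_\infty ,
\end{equation}
and their bound for $\tilde P_r$ is larger by the factor $1+(\sum_{m=1}^r\|a_m\|_\infty)^2/(1-\tau_r)$. These bounds do not depend on the discretization, but the one for $\tilde P_r$ can grow like $\eps^{-3}$. No analysis can bring it below order $\eps^{-1}$, even for $r=M$ (Remark~\ref{rem:sbgs}).

We obtain three results. The first two hold under condition \eqref{eq:H} below, which covers uniform distributions, centered truncated Gaussian distributions, and symmetric beta distributions with exponent at least $-1/2$.
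\begin{enumerate}
\item Changing the scalar weights in $\tilde P_r$ yields a preconditioner $\hat P_r$ of the same cost with
\[
\kappa(\hat P_r^{-1}A)\le\frac{1+\tau}{1-\tau}\,\big(\sqrt{1-\tau}+t_r\big),\qquad
t_r:=\Big\|a_0^{-1}\sum_{m=r+1}^M|a_m|\Big\|_\infty ,
\]
for $\tau<1$. The second factor in \eqref{eq:BLY} is thus replaced by one that decreases to $\sqrt{1-\tau}$ as $r$ grows. Theorem~\ref{thm:sweep} gives a finer bound that also covers $\tau=1$.
\item Applying $\hat P_r$ on overlapping layers of the index set yields a preconditioner with condition number at most $92$ for all $\tau\le1$, all $M$ and $k$, and all spatial discretizations (Theorem~\ref{thm:layer}). It replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\big(\Ny\min\{\eps^{-1/4},\,\sqrt{1+k/M}\}\big)\quad\text{mean solves.}
\end{equation}
\item For uniform parameters, and if $k\le M^2$ or $\eps\ge M^{-2}$, no method built from mean solves, products with the $K_m$ and linear combinations improves the order of \eqref{eq:new} in the worst case (Theorem~\ref{thm:opt}). The worst case is taken over all right-hand sides and all domains, connected or not.
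\end{enumerate}
The analysis in \cite{BLY} allows arbitrary even densities. Some restriction such as \eqref{eq:H} is necessary here, since \eqref{eq:new} cannot hold uniformly over that class (Remark~\ref{rem:nec}).

The first result is modeled on a classical effect for finite difference matrices, where relaxed or modified triangular factorizations reduce the condition number to its square root \cite{Ax,Gu}. In particular, we borrow the basic inequality of Samarskii's alternate-triangular method \cite{SN}. Our contribution is a triangular factor for which this argument works in the space of multi-indices, with noncommuting blocks $K_m$ and with constants independent of $M$. The second result uses the standard additive Schwarz framework \cite{TW}. The third is formulated under a linear span assumption, as is common in optimization \cite{N}. Unlike lower bounds that count products with the whole system matrix (see, e.g., \cite{DEM}), it must account for methods that update one block at a time.

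Section~\ref{sec:problem} fixes the assumptions and notation. The three results are proved in sections~\ref{sec:sweep}, \ref{sec:layer} and~\ref{sec:lower}, respectively, and section~\ref{sec:summary} lists the questions that remain open.

%--------------------------------------------------------------------
\section{Problem formulation}\label{sec:problem}

We first specify the data of \eqref{eq:pde} and then describe the matrices in \eqref{eq:A}.

\subsection{The diffusion coefficient and the parameter distributions}

Let $\Omega$ be a bounded open subset of a Euclidean space. We assume throughout that $M\ge1$, that $a_0,\dots,a_M\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}a_0>0$, and that \eqref{eq:a} holds. Negative powers of $\eps$ are read as $+\infty$ if $\eps=0$. Infinite affine expansions are included, because terms with $m>M$ do not contribute to $A$.

The parameters $y_m$ are independent and have even probability densities $\rho_m$ on $[-1,1]$. Their orthonormal polynomials satisfy
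\[
y\,\psi^m_j(y)=c^m_{j+1}\psi^m_{j+1}(y)+c^m_j\psi^m_{j-1}(y),\qquad \psi^m_0=1,\quad\psi^m_{-1}=0,
\]
with $0<c^m_j\le1$ for $j\ge1$. All zeros lie in $(-1,1)$, so $\psi_j^m(1)>0$ and we may define
\begin{equation}\label{eq:wp}
w^m_j:=\frac{\psi^m_j(1)}{\psi^m_{j+1}(1)},\qquad p^m_j:=\frac{c^m_{j+1}}{w^m_j},\qquad j\in\NN_0 .
\end{equation}
We drop the index $m$ when it is fixed. Evaluating the recurrence at $y=1$ gives
\begin{equation}\label{eq:chain}
p_0=1,\qquad p_jw_j^2=1-p_{j+1},\qquad c_{j+1}^2=p_j(1-p_{j+1}).
\end{equation}
This is the classical chain sequence representation of $(c_j^2)$; see \cite{C}. In particular, $0<p_j\le1$. Our condition on the distributions is
\begin{equation}\label{eq:H}
p^m_j\ge\tfrac12\qquad\text{for all }j\in\NN_0\text{ and }m=1,\dots,M. \tag{H}
\end{equation}
By \eqref{eq:chain}, it implies $w_j^m\le1$.

\begin{lemma}\label{lem:H}
Condition \eqref{eq:H} holds if each $\rho_m$ is proportional on $[-1,1]$ either to $(1-y^2)^{\lambda-1/2}$ or to $e^{-\lambda y^2}$, where $\lambda\ge0$ may depend on $m$.
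\end{lemma}

\begin{proof}
In the first case, the recurrence for the Gegenbauer polynomials normalized at $y=1$ gives $p_j=(j+2\lambda)/(2j+2\lambda)\ge1/2$ for $j\ge1$.

In the second case, integrating $(\psi_j\psi_{j-1}\rho)'$ over $[-1,1]$ and multiplying by $c_j$, we find
\[
u_j:=2\rho(1)c_j\psi_j(1)\psi_{j-1}(1)=j-2\lambda c_j^2,\qquad j\ge1 .
\]
By \eqref{eq:wp} and \eqref{eq:chain}, $p_j/(1-p_j)=u_{j+1}/u_j$, and hence $p_j\to1/2$. If \eqref{eq:H} fails, the sequence $(p_j)$ therefore attains a minimum smaller than $1/2$ at some $j\ge1$. For this $j$,
\[
c_{j+1}^2=p_j(1-p_{j+1})\le p_{j-1}(1-p_j)=c_j^2 .
\]
Thus $u_{j+1}>u_j>0$, which gives $p_j>1/2$, a contradiction.
\end{proof}

For the uniform distribution,
\begin{equation}\label{eq:legendre}
c_j=\frac{j}{\sqrt{4j^2-1}}>\frac12\quad(j\ge1),\qquad w_j=\sqrt{\frac{2j+1}{2j+3}}\quad(j\ge0).
\end{equation}

\subsection{The stochastic Galerkin matrix}

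Let $X_h$ be any finite-dimensional subspace of $H^1_0(\Omega)$, with basis $\{\phi_i\}$, and set
\[
[K_m]_{ij}:=\int_\Omega a_m\nabla\phi_i\cdot\nabla\phi_j\dd\x,\qquad
\I:=\{\ba\in\NN_0^M:\ |\ba|:=\alpha_1+\dots+\alpha_M\le k\}.
\]
Galerkin projection onto $X_h\otimes\spn\{\prod_m\psi^m_{\alpha_m}(y_m):\ba\in\I\}$ gives the matrix \eqref{eq:A}, where
\[
(G_m\xi)_\ba=c^m_{\alpha_m+1}\xi_{\ba+\be_m}+c^m_{\alpha_m}\xi_{\ba-\be_m},\qquad\xi\in\RR^\I .
\]
Here $\be_m$ is the $m$th unit vector, and terms with an index outside $\I$ are omitted. Since $|y_m|\le1$, we have $\|G_m\|_2\le1$. We order $\I$ by increasing total degree.

The \emph{depth} of $\ba\in\I$ is
\[
d_\ba:=k+1-|\ba| .
\]
An \emph{$m$-line} is a maximal subset of $\I$ whose elements differ only in the $m$th entry. The matrix $G_m$ is a direct sum of tridiagonal matrices, one for each $m$-line. On a line with $n$ elements, the depth takes each of the values $1,\dots,n$ once.

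For a block vector $\bv=(\bv_\ba)_{\ba\in\I}$ we write
\[
\|\bv\|_A^2:=\bv^TA\bv,\qquad\|\bv\|_0^2:=\bv^TP_0\bv,\qquad\|\bv\|_*^2:=\bv^TP_0^{-1}\bv .
\]
Lemma~\ref{lem:global} shows that $A$ is positive definite under \eqref{eq:H}, also for $\tau=1$. The Euclidean norm is $|\cdot|$, the spectrum is $\Lambda(\cdot)$, and $\kappa(\cdot)$ is the ratio of the extreme eigenvalues. For a function $\chi$ on $\NN$, we denote by $\chi\bv$ the vector with blocks $\chi(d_\ba)\bv_\ba$, and likewise for $\xi\in\RR^\I$.

%--------------------------------------------------------------------
\section{Reweighted truncation preconditioners}\label{sec:sweep}

We replace the entries $c^m_{j+1}$ of $L_m^T$ by the weights $w^m_j$. That is, for $0\le r\le M$ we define
\begin{equation}\label{eq:F}
(W_m\xi)_\ba:=w^m_{\alpha_m}\xi_{\ba+\be_m},\qquad F_r:=P_0+\sum_{m=1}^rW_m\otimes K_m .
\end{equation}
The matrix $F_r$ is block upper triangular, with diagonal blocks $K_0$.

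\subsection{Auxiliary estimates}

The reason for this choice is that $I\pm W_m$ is, up to a harmless diagonal scaling, an exact triangular factor of $I\pm G_m$, for both signs at once. For use in section~\ref{sec:layer}, we also consider cut-off functions satisfying
\begin{equation}\label{eq:chi}
\chi:\NN\to[-1,1],\qquad|\chi(d)-\chi(d-1)|\le2/d\quad(d\ge2).
\end{equation}

\begin{lemma}\label{lem:line}
Assume \eqref{eq:H}. Fix $m$ and $\sigma\in\{-1,1\}$. For $\xi\in\RR^\I$, put $E(\xi):=\xi^T(I+\sigma G_m)\xi$ and $\xi':=(I+\sigma W_m)\xi$. Then
\begin{gather}
\tfrac12|\xi'|^2\le E(\xi)\le2\,\xi^T\xi',\label{eq:l1}\\
\sum_{\ba\in\I}\xi_\ba^2/d_\ba^2\le8E(\xi),\label{eq:l2}\\
E(\chi\xi)\le45E(\xi)\quad\text{for every $\chi$ satisfying \eqref{eq:chi}.}\label{eq:l3}
\end{gather}
\end{lemma}

\begin{proof}
For $j=\alpha_m$, relations \eqref{eq:wp} and \eqref{eq:chain} give
\[
p_j(\xi'_\ba)^2=p_j\xi_\ba^2+2\sigma c_{j+1}\xi_\ba\xi_{\ba+\be_m}+(1-p_{j+1})\xi_{\ba+\be_m}^2 .
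\]
Summing over $\ba$ and using $p_0=1$, we obtain
\begin{equation}\label{eq:squares}
E(\xi)=\sum_{\ba\in\I}p_{\alpha_m}(\xi'_\ba)^2 .
\end{equation}
Hence $\frac12|\xi'|^2\le E(\xi)\le|\xi'|^2$. Since $w_j\le1$, we also have $2\xi^T\xi'=|\xi'|^2+|\xi|^2-|W_m\xi|^2\ge|\xi'|^2$. This proves \eqref{eq:l1}.

Next, $|\xi_\ba|\le|\xi'_\ba|+|\xi_{\ba+\be_m}|$. By induction, $|\xi_\ba|$ is at most the sum of the absolute values of $\xi'$ at the depths $1,\dots,d_\ba$ of the $m$-line through $\ba$. We apply Hardy's inequality $\sum_d(d^{-1}\sum_{j\le d}x_j)^2\le4\sum_jx_j^2$ \cite[Theorem~326]{HLP} on each line. It bounds the sum in \eqref{eq:l2} by $4|\xi'|^2\le8E(\xi)$.

Finally, with $\chi(0):=\chi(1)$,
\[
(\chi\xi)'_\ba=\chi(d_\ba-1)\,\xi'_\ba+\big(\chi(d_\ba)-\chi(d_\ba-1)\big)\xi_\ba .
\]
The triangle inequality in \eqref{eq:squares}, together with \eqref{eq:l2}, gives $E(\chi\xi)^{1/2}\le(1+2\sqrt8)E(\xi)^{1/2}$. Since $(1+2\sqrt8)^2<45$, this proves \eqref{eq:l3}.
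\end{proof}

We transfer these estimates to $A$ by arguing pointwise in $\x$, in the spirit of \cite{KP}. For $d\ge1$, let
\begin{equation}\label{eq:mu}
\mu(d):=\eps+\frac{\tau}{8d^2},\qquad\ell(d):=\min\{\eps^{-1/2},\,4d\}.
\end{equation}

\begin{lemma}\label{lem:global}
Assume \eqref{eq:H} and let $0\le r\le M$. Every block vector $\bv$ satisfies
\begin{gather}
\|\bv\|_A^2\le(1+\tau)\|\bv\|_0^2,\qquad
\|\bv\|_A^2+\eps\|\bv\|_0^2\le2\,\bv^TF_r\bv,\label{eq:g1}\\
\|F_r\bv\|_*\le\big(2\|\bv\|_A^2-\eps\|\bv\|_0^2\big)^{1/2}+t_r\|\bv\|_0,\label{eq:g2}\\
\|\chi\bv\|_A^2\le45\|\bv\|_A^2\quad\text{for every $\chi$ satisfying \eqref{eq:chi}.}\label{eq:g3}
\end{gather}
If $\bv_\ba=0$ whenever $d_\ba>d$, then also
\begin{equation}\label{eq:g4}
\mu(d)\|\bv\|_0^2\le\|\bv\|_A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v:\Omega\to\RR^\I$ be the function whose $\ba$th component is the element of $X_h$ with coefficient vector $\bv_\ba$. For any matrix $C\in\RR^{\I\times\I}$,
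\begin{equation}\label{eq:lift}
\bu^T(C\otimes K_m)\bv=\sum_i\int_\Omega a_m\,(\partial_iu)^TC\,(\partial_iv)\dd\x .
\end{equation}
Fix $\x$ and write $a_m/a_0=\sigma_mb_m$, with $\sigma_m=\pm1$ and $b_m\ge0$ for $m\ge1$. Put $b_0:=1-\sum_{m\ge1}b_m$ and $t:=\sum_{m>r}b_m$, so that $b_0\ge\eps$ and $t\le t_r$ almost everywhere. By \eqref{eq:lift}, the matrices $P_0$, $A$ and $F_r$ are represented, with respect to the measure $a_0\dd\x$, by $I$ and by
\begin{align*}
A(\x)&=b_0I+\sum_{m=1}^Mb_m(I+\sigma_mG_m),\\
F(\x)&=F'(\x)+tI,\qquad\text{where}\quad F'(\x):=b_0I+\sum_{m=1}^rb_m(I+\sigma_mW_m).
\end{align*}
Since $I+\sigma_mG_m\le2I$, we have $A(\x)\le(2-b_0)I\le(1+\tau)I$. Using this bound for $m>r$ and \eqref{eq:l1} for $m\le r$, we get
\[
\xi^TA(\x)\xi+b_0|\xi|^2\le2\,\xi^TF(\x)\xi .
\]
Setting $\xi=\partial_iv(\x)$, summing over $i$ and integrating proves \eqref{eq:g1}. In the same way, \eqref{eq:g3} follows from \eqref{eq:l3} and $|\chi\xi|\le|\xi|$.

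If $\xi$ vanishes at depths greater than $d$, then \eqref{eq:l2} gives
\[
\xi^TA(\x)\xi\ge\Big(b_0+\frac{1-b_0}{8d^2}\Big)|\xi|^2\ge\mu(d)|\xi|^2,
\]
which proves \eqref{eq:g4}. Finally, $b_0+\dots+b_r\le1$, so convexity and \eqref{eq:l1} yield
\[
|F'(\x)\xi|^2\le b_0|\xi|^2+\sum_{m=1}^rb_m|(I+\sigma_mW_m)\xi|^2\le2\,\xi^TA(\x)\xi-\eps|\xi|^2 .
\]
By the Cauchy--Schwarz inequality, $\bu^TF_r\bv$ is therefore at most $\|\bu\|_0$ times the right-hand side of \eqref{eq:g2}. Taking the supremum over $\|\bu\|_0=1$ completes the proof.
\end{proof}

\subsection{Spectral analysis}

Section~\ref{sec:layer} requires the preconditioner on subsets of $\I$, so we define it in that generality. For a nonempty set $J\subset\I$, a subscript $J$ denotes the principal block submatrix with indices in $J$.

\begin{definition}\label{def:Phat}
Let $0\le r\le M$, and let $d\ge d_\ba$ for all $\ba\in J$. The \emph{reweighted truncation preconditioner} for $A_J$ is
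\begin{equation}\label{eq:Phat}
\hat P_{r,J}:=\frac{1+\tau}{4\delta}\,(F_r+\delta P_0)_J^T\,(P_0)_J^{-1}\,(F_r+\delta P_0)_J,\qquad
\delta:=\sqrt{\eps+\frac{\tau}{4d^2}}+t_r .
\end{equation}
For $J=\I$ and $d=k+1$, we denote it by $\hat P_r$.
\end{definition}

Applying $\hat P_{r,J}^{-1}$ takes one forward and one backward block substitution, that is, $2|J|$ mean solves. The factors of $\hat P_r$ differ from those of $\tilde P_r$ only in the scalars multiplying the blocks.

\begin{theorem}\label{thm:sweep}
Assume \eqref{eq:a} and \eqref{eq:H}. With $r$, $J$ and $d$ as in Definition~\ref{def:Phat} and $\ell:=\ell(d)$,
\begin{equation}\label{eq:main}
\Lambda(\hat P_{r,J}^{-1}A_J)\subset\bigg[\frac{1}{(1+\tau)\,\ell\,(1+t_r\ell)},\ 1\bigg].
\end{equation}
In particular, for every $X_h$, $M$ and $k$,
\[
\kappa(\hat P_r^{-1}A)\le(1+\tau)\big(\ell+t_r\ell^2\big),\qquad\ell=\min\{\eps^{-1/2},\,4(k+1)\}.
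\]
\end{theorem}

\begin{proof}
We identify vectors indexed by $J$ with their extensions by zero. Write $F:=(F_r)_J$, $D:=(P_0)_J$, $\mu:=\mu(d)$ and $\gamma:=\sqrt{2\mu-\eps}$, so that $\delta=\gamma+t_r$. By \eqref{eq:g1},
\[
\|(F+\delta D)\bv\|_*^2=\|(F-\delta D)\bv\|_*^2+4\delta\,\bv^TF\bv
\ge2\delta\big(\|\bv\|_A^2+\eps\|\bv\|_0^2\big)\ge\frac{4\delta}{1+\tau}\|\bv\|_A^2 .
\]
Thus $\hat P_{r,J}\ge A_J$.

For the opposite inequality, let $\|\bv\|_A=1$ and $s:=\|\bv\|_0^2$. Then $s\le1/\mu$ by \eqref{eq:g4}. Since $P_0$ is block diagonal, $\|F\bv\|_*\le\|F_r\bv\|_*$, and \eqref{eq:g2} gives
\[
\|(F+\delta D)\bv\|_*\le\sqrt{2-\eps s}+\gamma\sqrt s+2t_r\sqrt s .
\]
Because $\mu\ge\eps$,
\[
\big(\sqrt{2-\eps s}+\gamma\sqrt s\big)^2\le2(2-\eps s+\gamma^2s)=4\big(1+(\mu-\eps)s\big)\le4\gamma^2/\mu .
\]
It follows that $\|(F+\delta D)\bv\|_*\le2\delta/\sqrt\mu$, that is, $\hat P_{r,J}\le(1+\tau)(\delta/\mu)A_J$.

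It remains to bound $\delta/\mu$. From $\mu\ge\max\{\eps,1/(8d^2)\}$ we get $1/\mu\le\ell^2$ and $\gamma/\mu\le\sqrt{2/\mu}\le4d$. From $\eps(2\mu-\eps)\le\mu^2$ we get $\gamma/\mu\le\eps^{-1/2}$. Hence $\delta/\mu\le\ell+t_r\ell^2$.
\end{proof}

\begin{remark}\label{rem:sbgs}
The original SBGS preconditioner satisfies no bound of this order. Take $a=1+\tau y_1$ with $y_1$ uniform, $M=r=1$ and $k\ge1$. Then
\[
\tilde P_1=A+\tau^2\diag(0,c_1^2,\dots,c_k^2)\otimes K_0 ,
\]
so $1$ is an eigenvalue of $\tilde P_1^{-1}A$. Since $c_j\ge1/2$, the vector $\xi_j=(-1)^j\sin\frac{\pi j}{k+1}$ satisfies $\xi^TG_1\xi\le-|\xi|^2\cos\frac{\pi}{k+1}$. Therefore
\[
\kappa(\tilde P_1^{-1}A)\ge1+\frac{\tau^2}{4\big(1-\tau\cos\frac{\pi}{k+1}\big)} .
\]
For $\tau\ge1/2$, the right-hand side has order $\min\{\eps^{-1},(k+1)^2\}$, the square of the bound for $\hat P_1$.
\end{remark}

\begin{remark}
The term containing $t_r$ is the price of truncation itself. Take $a=1+(\tau-t)y_1+ty_2$ with uniform parameters, $0\le t\le\tau<1$ and $r=1$, so that $t_r=t$. The ratio of $a$ to its truncation has the range $[\eps/(\eps+t),(\eps+2t)/(\eps+t)]$. By density of polynomials, $\kappa(P_1^{-1}A)\to1+2t/\eps$ as $k\to\infty$. Theorem~\ref{thm:sweep} gives $\kappa(\hat P_1^{-1}A)\le2\eps^{-1/2}+2t/\eps$. In this example, replacing the exact inverse of $P_1$ by two substitutions thus costs at most an additive term $2\eps^{-1/2}$ in the limit.
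\end{remark}

%--------------------------------------------------------------------
\section{Layered truncation preconditioners}\label{sec:layer}

By \eqref{eq:g4}, ill-conditioning requires indices of large depth, whereas the average depth is only $1+k/(M+1)$. We exploit this by spending more work on deeper indices.

\subsection{Analysis of the layered preconditioner}

For $i\in\NN_0$, define the layers
\[
J_i:=\{\ba\in\I:\ 4^{i-1}<d_\ba<4^{i+1}\},
\]
and discard those that are empty. Let $R_i$ be the restriction of block vectors to $J_i$, and let $A_i:=R_iAR_i^T$.

\begin{lemma}\label{lem:schwarz}
Assume \eqref{eq:H} and let $B_{\rm ex}:=\sum_iR_i^TA_i^{-1}R_i$. Then $\Lambda(B_{\rm ex}A)\subset[1/23,\,2]$.
\end{lemma}

\begin{proof}
The matrix $B_{\rm ex}A$ is the sum of the $A$-orthogonal projections $\Pi_i$ onto the vectors supported in $J_i$. Depths in distinct layers of equal parity differ by at least two, so these layers are $A$-orthogonal. Hence $B_{\rm ex}A$ is a sum of two $A$-orthogonal projections, which proves the upper bound.

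Let $\chi_i(d):=\max\{0,1-|\log_4d-i|\}$. These functions sum to one on $\NN$, and $\chi_i\bv$ is supported in $J_i$. The function $\chi:=\sum_i(-1)^i\chi_i$ satisfies \eqref{eq:chi}, because
\[
|\chi(d)-\chi(d-1)|\le2\log_4\frac{d}{d-1}=-\log_2\Big(1-\frac1d\Big)\le\frac2d,\qquad d\ge2 .
\]
By orthogonality and \eqref{eq:g3},
\[
\sum_i\|\chi_i\bv\|_A^2=\Big\|\frac{\bv+\chi\bv}{2}\Big\|_A^2+\Big\|\frac{\bv-\chi\bv}{2}\Big\|_A^2
=\frac{\|\bv\|_A^2+\|\chi\bv\|_A^2}{2}\le23\|\bv\|_A^2 .
\]
Consequently,
\[
\|\bv\|_A^2=\sum_i(\Pi_i\bv)^TA(\chi_i\bv)\le\sqrt{23}\,\|\bv\|_A\Big(\sum_i\|\Pi_i\bv\|_A^2\Big)^{1/2}.
\]
The last sum equals $\bv^TAB_{\rm ex}A\bv$, and the lower bound follows.
\end{proof}

We now replace each $A_i^{-1}$ by a Chebyshev iteration. Put $\ell_i:=\ell(4^{i+1})$ and $\kappa_i:=4\ell_i$. Let $r_i$ be the smallest $r$ with $t_r\le1/\ell_i$, which exists because $t_M=0$. Let $S_i:=\hat P_{r_i,J_i}$, with $d=4^{i+1}$. By Theorem~\ref{thm:sweep},
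\begin{equation}\label{eq:Si}
\Lambda(S_i^{-1}A_i)\subset[1/\kappa_i,\,1].
\end{equation}
Given a parameter $\beta\ge1$, set
\[
n_i:=\big\lceil\sqrt{\kappa_i/\beta}\,\big\rceil,\qquad
\pi_i(\lambda):=C_{n_i}\Big(\frac{\kappa_i+1-2\kappa_i\lambda}{\kappa_i-1}\Big),
\]
where $C_n$ is the Chebyshev polynomial of the first kind. The \emph{layered truncation preconditioner} is the symmetric approximate inverse
\begin{equation}\label{eq:B}
B:=\sum_iR_i^TB_iR_i,\qquad B_i:=\frac{\pi_i(0)I-\pi_i(S_i^{-1}A_i)}{\pi_i(0)+1}\,A_i^{-1}.
\end{equation}

\begin{proposition}\label{prop:B}
Under \eqref{eq:H}, we have $\Lambda(BA)\subset\big[\frac{1}{23(1+\beta)},\,2\big]$.
\end{proposition}

\begin{proof}
We have $|\pi_i|\le1$ on $[1/\kappa_i,1]$. Since $C_n(1+x)\ge1+n^2x$ for $x\ge0$, we also have $\pi_i(0)\ge1+2/\beta$. By \eqref{eq:Si},
\[
\Lambda(B_iA_i)\subset\Big[\frac{\pi_i(0)-1}{\pi_i(0)+1},\,1\Big]\subset\Big[\frac1{1+\beta},\,1\Big].
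\]
Thus $(1+\beta)^{-1}B_{\rm ex}\le B\le B_{\rm ex}$, and Lemma~\ref{lem:schwarz} applies.
\end{proof}

\subsection{Implementation and complexity}

The polynomial $\pi_i(0)-\pi_i(\lambda)$ is divisible by $\lambda$. Hence $B_i$ is a polynomial of degree $n_i-1$ in $S_i^{-1}A_i$, multiplied by $S_i^{-1}$, and it can be applied with $2n_i|J_i|$ mean solves. In addition, it needs at most $(4M+2)n_i|J_i|$ products with the matrices $K_m$. The setup uses only $\tau$, the tails $t_r$ and the recurrence coefficients.

If $\ba\in J_i$, then $4^{i+2}<64d_\ba$, so $\kappa_i\le256\min\{\eps^{-1/2},d_\ba\}$. Each index belongs to at most two layers. The number of mean solves for $B$ is therefore
\begin{equation}\label{eq:count}
2\sum_in_i|J_i|\le4\sum_{\ba\in\I}\Big(1+16\sqrt{\min\{\eps^{-1/2},d_\ba\}/\beta}\Big).
\end{equation}
The sum $\sum_\ba d_\ba$ counts the multi-indices of degree at most $k$ in $M+1$ variables, so
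\[
\frac1\Ny\sum_{\ba\in\I}d_\ba=\frac1\Ny\binom{M+1+k}{k}=1+\frac{k}{M+1}.
\]
The summand in \eqref{eq:count} is a concave nondecreasing function of $d_\ba$. Jensen's inequality and Proposition~\ref{prop:B} now give our second main result.

\begin{theorem}\label{thm:layer}
Assume \eqref{eq:a} and \eqref{eq:H}, and let
\begin{equation}\label{eq:lbar}
\bar\ell:=\min\{\eps^{-1/2},\,1+k/M\}.
\end{equation}
For every $\beta\ge1$, the preconditioner \eqref{eq:B} satisfies $\kappa(BA)\le46(1+\beta)$ and can be applied with at most $4\Ny\big(1+16\sqrt{\bar\ell/\beta}\,\big)$ mean solves. In particular:
\begin{enumerate}
\item[\rm(i)] $\beta=1$ gives $\kappa(BA)\le92$ with at most $68\Ny\bar\ell^{\,1/2}$ mean solves;
\item[\rm(ii)] $\beta=\bar\ell$ gives $\kappa(BA)\le92\,\bar\ell$ with at most $68\Ny$ mean solves.
\end{enumerate}
\end{theorem}

%--------------------------------------------------------------------
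\section{Optimality of the number of mean solves}\label{sec:lower}

To compare Theorem~\ref{thm:layer} with other solvers, we allow all products with the $K_m$ and all linear combinations free of charge.

\begin{definition}\label{def:reach}
A block vector $\tilde\bu$ is \emph{reachable from $\bff$ with $T$ mean solves} if all its blocks belong to a space $Y_T$ obtained from $Y_0:=\{0\}$ by
\[
Y_j:=Y_{j-1}+\spn\{K_0^{-1}g_j\},\qquad g_j\in\spn\{\bff_\ba:\ba\in\I\}+\sum_{m=0}^MK_mY_{j-1},\qquad j=1,\dots,T .
\]
An approximate inverse $B$ \emph{uses $T$ mean solves} if $B\bg$ is reachable from $\bg$ with $T$ mean solves for every $\bg$.
\end{definition}

The scalar coefficients may depend on the problem and on $\bff$ in any way. The definition thus includes Krylov methods with mean-based, Kronecker product or block Gauss--Seidel preconditioning, as well as the methods above. If $B$ is symmetric positive definite and uses $T$ mean solves, then the $j$th PCG iterate $\bu^{(j)}$, started from zero, is reachable with $jT$ mean solves. It satisfies the standard estimate
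\begin{equation}\label{eq:cg}
\|\bu-\bu^{(j)}\|_A\le2\exp\big(-2j/\sqrt{\kappa(BA)}\,\big)\|\bu\|_A .
\end{equation}

\subsection{A family of one-dimensional problems}

The lower bound is expressed through the matrix
\begin{equation}\label{eq:Hmat}
H:=\frac1M\sum_{m=1}^M(I+\tau G_m)^{-1}.
\end{equation}
It is well defined and positive definite, because the eigenvalues of $G_m$ are zeros of orthogonal polynomials and so lie in $(-1,1)$. We vary $K_0$ by a matrix of rank one. Each mean solve then raises the degree of a certain determinant by at most one, and a Bernstein--Walsh argument (cf.\ \cite{R}) shows that this degree must be large.

\begin{proposition}\label{prop:lower}
Let the $\rho_m$ be arbitrary even densities. Suppose that $H$ has $n\ge1$ eigenvalues, counted with multiplicity, that are at least $1/\eta$, where $\eta>0$. Then there are a problem satisfying \eqref{eq:a} and a vector $\bff\ne0$ with the following property. If $\bu=A^{-1}\bff$ and $\tilde\bu$ is reachable from $\bff$ with $T$ mean solves, then
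\begin{equation}\label{eq:acc}
\|\bu-\tilde\bu\|_A\le\tfrac1{10}\|\bu\|_A
\end{equation}
implies $T\ge n/(20\sqrt\eta)$. In this problem, $\Omega$ is a finite union of disjoint intervals, $a_0=1$, and $X_h$ is a space of continuous piecewise linear finite elements.
\end{proposition}

\begin{proof}
\emph{Step 1: one interval.} For $s>0$, consider an interval made of $M$ elements of length one followed by an element of length $M/s$. Let $a_0=1$, and let $a_m$ equal $\tau$ on the $m$th element and zero elsewhere. As coordinates of a piecewise linear function vanishing at both ends, we use its slopes on the unit elements; Definition~\ref{def:reach} is invariant under changes of basis in $X_h$. With $z:=M^{-1/2}(1,\dots,1)^T$,
\[
K_m=\tau\be_m\be_m^T\ \ (m\ge1),\qquad K_0=I+szz^T,\qquad K_0^{-1}=I-\theta zz^T,\qquad\theta:=\frac{s}{1+s}.
\]
With $Z:=I\otimes z$, the Galerkin matrix is
\[
A_s=\sum_{m=1}^M(I+\tau G_m)\otimes\be_m\be_m^T+sZZ^T ,
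\]
and the Woodbury formula gives $Z^TA_s^{-1}Z=(H^{-1}+sI)^{-1}$. Let the columns of $U$ be orthonormal eigenvectors of $H$ with eigenvalues $1/\eta_1,\dots,1/\eta_n\ge1/\eta$, and put $V:=ZU$. Then
\begin{equation}\label{eq:Delta}
\Delta(s):=V^TA_s^{-1}V=\diag\Big(\frac1{\eta_i+s}\Big),\qquad\tfrac12I\le s\Delta(s)\le I\quad\text{for }s\ge\eta .
\end{equation}

\emph{Step 2: an inequality for polynomials.} Let $\theta_0:=\eta/(1+\eta)$ and $\theta_*:=25\eta/(1+25\eta)$. The function
\[
\Theta(\zeta):=\frac{1+\theta_*}{2}-\frac{1-\theta_*}{4}\,(\zeta+\zeta^{-1})
\]
maps the unit circle onto $[\theta_*,1]$. We have $\Theta(e^{-g})=\theta_0$, where $g>0$ satisfies
\[
\cosh g=1+2\,\frac{\theta_*-\theta_0}{1-\theta_*}=1+\frac{48\eta}{1+\eta}.
\]
Since $\cosh g\ge1+g^2/2$, it follows that $g\le10\sqrt\eta$. Let $\omega$ be the image under $\Theta$ of the Poisson measure of the point $e^{-g}$ on the unit circle. It is a probability measure with a density on $[\theta_*,1]$.

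If $q\not\equiv0$ is a polynomial of degree at most $T$, then $\zeta^Tq(\Theta(\zeta))$ is a polynomial in $\zeta$. The logarithm of its modulus is subharmonic, and hence
\begin{equation}\label{eq:BW}
\log|q(\theta_0)|\le\int\log|q|\dd\omega+10\,T\sqrt\eta .
\end{equation}

\emph{Step 3: the problem.} Fix an integer $N\ge n/(20\sqrt\eta)$. Let $\theta_\nu\in(\theta_*,1)$ and $\omega_\nu>0$, $\nu=1,\dots,N$, be the nodes and weights of the $N$-point Gauss rule for $\omega$. Set $\omega_0:=1$ and $s_\nu:=\theta_\nu/(1-\theta_\nu)$. Then $s_0=\eta$ and $s_\nu>25\eta$ for $\nu\ge1$.

Let $\Omega$ consist of disjoint intervals labeled by $(\nu,i)$, with $0\le\nu\le N$ and $1\le i\le n$. On the interval $(\nu,i)$ we use the problem of Step~1 with $s=s_\nu$ and with right-hand side $\sqrt{\omega_\nu s_\nu}\,V\be_i$. Each $K_m$ is a direct sum over the intervals, and \eqref{eq:Delta} gives
\begin{equation}\label{eq:energy}
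\|\bu\|_A^2=\sum_{\nu=0}^N\omega_\nu s_\nu\tr\Delta(s_\nu)\le2n .
\end{equation}
Let $\tilde\bu$ be reachable with $T$ mean solves and satisfy \eqref{eq:acc}. We may assume that $T<N$, since otherwise there is nothing to prove.

\emph{Step 4: the degree of a determinant.} Removing the part of $g_j$ that lies in $K_0Y_{j-1}$ does not change $Y_j$. Writing $x_j:=K_0^{-1}g_j$, we may thus assume that $g_j$ is a linear combination of the $\bff_\ba$ and of the $K_mx_{j'}$ with $m\ge1$ and $j'<j$. The blocks of $\tilde\bu$ are linear combinations of the $x_j$. Fix the coefficients in all these combinations. The same relations then hold separately on every interval.

On an interval with parameter $\theta$ and right-hand side $\bff'$, we have $x_j=g_j-\theta h_jz$, where $h_j:=z^Tg_j$. By induction, $g_j$ is a linear function of $\bff'$ and $\theta h_1,\dots,\theta h_{j-1}$, and this function is the same for all intervals. Hence $h=(h_j)\in\RR^T$ and the local part $\tilde\bu'$ of $\tilde\bu$ satisfy
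\[
h=E_1\bff'+\theta E_2h,\qquad\tilde\bu'=E_3\bff'+\theta E_4h ,
\]
where $E_1,\dots,E_4$ do not depend on the interval and $E_2\in\RR^{T\times T}$ is strictly lower triangular. On the interval $(\nu,i)$ we obtain $V^T\tilde\bu'=\sqrt{\omega_\nu s_\nu}\,Q(\theta_\nu)\be_i$, where
\[
Q(\theta):=V^T\big(E_3+\theta E_4(I-\theta E_2)^{-1}E_1\big)V .
\]
Since $E_2$ is nilpotent of order at most $T$, the entries of $Q$ are polynomials of degree at most $T$. Moreover, $\det(I-\theta E_2)=1$. For any constant matrices $U_1,U_2\in\RR^{n\times n_1}$, the Schur complement formula therefore gives
\begin{equation}\label{eq:q}
q(\theta):=\det\big(U_1^TQ(\theta)U_2\big)=\det\begin{bmatrix}I-\theta E_2&-E_1VU_2\\ \theta\,U_1^TV^TE_4&U_1^TV^TE_3VU_2\end{bmatrix}.
\end{equation}
(This identity is familiar from the realization theory of linear systems.) Only the first $T$ columns depend on $\theta$, and they do so affinely. Thus $\deg q\le T$, whatever the value of $n_1$.

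\emph{Step 5: conclusion.} By \eqref{eq:Delta}, $s|V^T\bv|^2\le\bv^TA_s\bv$ for all $\bv$ and $s\ge\eta$. We apply this to the error on each interval and sum. With \eqref{eq:acc} and \eqref{eq:energy}, this gives
\begin{equation}\label{eq:frob}
\sum_{\nu=0}^N\omega_\nu\,\|s_\nu Q(\theta_\nu)-s_\nu\Delta(s_\nu)\|_F^2\le\frac n{50},
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Since $\eta\Delta(\eta)\ge\frac12I$, every right singular vector of $\eta Q(\theta_0)$ with singular value below $1/4$ contributes at least $1/16$ to the term $\nu=0$. The number $n_1$ of the remaining singular values is therefore at least $n-16n/50\ge n/2$. Taking their left and right singular vectors as the columns of $U_1$ and $U_2$ in \eqref{eq:q}, we get
\begin{equation}\label{eq:q0}
\log|q(\theta_0)|\ge n_1\log\frac1{4\eta}.
\end{equation}

The polynomial $\|Q(\theta)\|_F^2$ has degree at most $2T<2N$, so the Gauss rule integrates it exactly. By \eqref{eq:Delta}, \eqref{eq:frob} and the triangle inequality,
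\[
\int\|Q\|_F^2\dd\omega\le\frac{1}{(25\eta)^2}\sum_{\nu=1}^N\omega_\nu\|s_\nu Q(\theta_\nu)\|_F^2
\le\frac{\big(\sqrt n+\sqrt{n/50}\big)^2}{(25\eta)^2}\le\frac{4n_1}{(25\eta)^2}.
\]
The arithmetic--geometric mean inequality for singular values gives $|q|^{2/n_1}\le\|Q\|_F^2/n_1$. Hence, by Jensen's inequality,
\[
\int\log|q|\dd\omega\le n_1\log\frac{2}{25\eta}.
\]
Inserting this and \eqref{eq:q0} into \eqref{eq:BW} yields $10\,T\sqrt\eta\ge n_1\log(25/8)\ge n/2$.
\end{proof}

\subsection{Uniformly distributed parameters}

For uniform parameters, a single term in \eqref{eq:Hmat} has relatively few large eigenvalues. The next lemma shows that averaging over $m$ spreads them over a fixed fraction of the space.

\begin{lemma}\label{lem:eig}
Let the parameters be uniformly distributed and put $\ell_*:=\min\{M,\bar\ell\}$. Then at least $\Ny/32$ eigenvalues of $H$ are greater than or equal to $\ell_*/72$.
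\end{lemma}

\begin{proof}
Let $L:=\lfloor\ell_*/2\rfloor+2$. Since $\ell_*\ge1$, we have $\ell_*/2\le L\le2\ell_*$. Together with the definition of $L$, this gives
\begin{equation}\label{eq:L}
L\le2M,\qquad\eps\le\frac4{L^2},\qquad L-2\le\frac{M+k}{2M}.
\end{equation}

Fix $m$. On each $m$-line, place as many windows of $L-1$ consecutive indices as possible, with one unused index between neighboring windows. A line with $n$ elements carries $\lfloor(n+1)/L\rfloor\ge(n+2-L)/L$ windows, and there are $\binom{M-1+k}{k}=\Ny M/(M+k)$ lines. The total number $N'$ of windows does not depend on $m$, and by \eqref{eq:L},
\[
N'\ge\frac{\Ny}{L}\Big(1-\frac{(L-2)M}{M+k}\Big)\ge\frac{\Ny}{2L}.
\]

To each window, assign the unit vector with entries $(-1)^j\sqrt{2/L}\,\sin(\pi j/L)$, $j=1,\dots,L-1$, on that window and zero elsewhere. Let $\Phi_m$ be the matrix with these orthonormal columns. Because of the unused indices, $\Phi_m^T(I+\tau G_m)\Phi_m$ is diagonal. By \eqref{eq:legendre} and \eqref{eq:L}, its diagonal entries are at most
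\[
1-\tau\cos\frac\pi L\le\eps+\frac{\pi^2}{2L^2}\le\frac9{L^2}.
\]
For any positive definite $C$, we have $C^{-1}\ge\Phi_m(\Phi_m^TC\Phi_m)^{-1}\Phi_m^T$. With the orthogonal projections $X_m:=\Phi_m\Phi_m^T$, it follows that
\begin{equation}\label{eq:HX}
H\ge\frac{L^2}{9}X,\qquad X:=\frac1M\sum_{m=1}^MX_m .
\end{equation}

For $m\ne m'$, an $m$-line and an $m'$-line have at most one common index. Hence
\[
\tr(X_mX_{m'})=\sum_{\ba}[X_m]_{\ba\ba}[X_{m'}]_{\ba\ba}\le\frac{2N'}{L}.
\]
Thus $\tr X=N'$ and $\tr X^2\le N'(1/M+2/L)\le4N'/L$. The eigenvalues of $X$ below $1/(4L)$ contribute at most $\Ny/(4L)\le N'/2$ to the trace. By the Cauchy--Schwarz inequality, the number of the other eigenvalues is at least
\[
\frac{(N'/2)^2}{\tr X^2}\ge\frac{N'L}{16}\ge\frac{\Ny}{32}.
\]
By \eqref{eq:HX} and the min-max principle, $H$ has that many eigenvalues not smaller than $L/36\ge\ell_*/72$.
\end{proof}

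Let $T^*(M,k,\tau)$ be the smallest $T$ with the following property: for every problem of section~\ref{sec:problem} with these values of $M$, $k$, $\tau$ and with uniform parameters, and for every $\bff$, some vector reachable from $\bff$ with $T$ mean solves satisfies \eqref{eq:acc}.

\begin{theorem}\label{thm:opt}
Let the parameters be uniformly distributed, let $M\ge1$, $k\ge0$ and $0\le\tau\le1$, and let $\bar\ell$ be given by \eqref{eq:lbar}. Then
\begin{equation}\label{eq:opt}
\frac1{5500}\,\Ny\min\{M,\bar\ell\}^{1/2}\le T^*(M,k,\tau)\le1020\,\Ny\,\bar\ell^{\,1/2}.
\end{equation}
The two bounds agree up to an absolute constant if $k\le M^2$ or $\eps\ge M^{-2}$. For $\tau<1$, the quantity $\sup_{M,k}T^*(M,k,\tau)/\Ny$ lies between two absolute positive multiples of $(1-\tau)^{-1/4}$.

Furthermore, for each $M$, $k$ and $\tau$ there is a problem on which every symmetric positive definite approximate inverse $B'$ using $T$ mean solves satisfies
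\begin{equation}\label{eq:tradeoff}
T\sqrt{\kappa(B'A)}\ge\frac1{14000}\,\Ny\min\{M,\bar\ell\}^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:H}, Theorem~\ref{thm:layer}(i) and \eqref{eq:cg}, fifteen PCG steps achieve \eqref{eq:acc}. This gives the upper bound. The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:eig}, with $n\ge\Ny/32$ and $\eta=72/\ell_*$, because $640\sqrt{72}<5500$.

If $k\le M^2$ or $\eps\ge M^{-2}$, then $\bar\ell\le2M$, so the bounds agree. Choosing $M\ge\eps^{-1/2}$ and $k=M^2$ gives the statement about the supremum.

Finally, on the problem used for the lower bound, PCG with $B'$ achieves \eqref{eq:acc} within $\lceil\frac32\sqrt{\kappa(B'A)}\,\rceil\le\frac52\sqrt{\kappa(B'A)}$ steps. This proves \eqref{eq:tradeoff}.
\end{proof}

In particular, no preconditioner using $O(\Ny)$ mean solves has a condition number $o(\eps^{-1/2})$ uniformly in the problem and its discretization. Theorem~\ref{thm:sweep} attains the order $\eps^{-1/2}$ as soon as $t_r\le\sqrt\eps$.

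\begin{remark}
Several intervals are used because the scalar coefficients of a method may be tuned to the problem. Suppose instead that the coefficients of a preconditioner depend only on $M$, $k$ and $\tau$. It then acts separately on each interval, and any spectral inclusion valid for all single intervals is valid for their union. Thus \eqref{eq:tradeoff} also limits the spectral bounds that such a preconditioner can guarantee on connected domains.
\end{remark}

\begin{remark}\label{rem:nec}
The bound \eqref{eq:new} cannot hold uniformly over all even densities. Let $0<\tau<1$, $M=1$ and $k$ be odd, and let $y_1$ be uniform on $\{\tau\le|y|\le1\}$. The even polynomial $\psi_{k+1}$ has simple zeros, so it does not vanish at $0$. It has no zero $y_0\in(0,\tau)$ either. Otherwise, the expectation of $\psi_{k+1}^2/(y^2-y_0^2)$ would be positive, whereas orthogonality makes it zero. Hence half of the eigenvalues of $G_1$ are at most $-\tau$. Proposition~\ref{prop:lower} then shows that $\Ny/(40\sqrt{1-\tau^2})$ mean solves are necessary for some problem.
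\end{remark}

%--------------------------------------------------------------------
\section{Summary and future work}\label{sec:summary}

For affine coefficients and distributions satisfying \eqref{eq:H}, new scalar weights reduce the worst-case condition number of the SBGS truncation preconditioner to $O((1-\tau)^{-1/2})$, once the discarded tail is $O(\sqrt{1-\tau})$. The cost per iteration is unchanged. A decomposition into layers gives a condition number bounded by an absolute constant, at the cost \eqref{eq:new}. For uniform parameters, this cost has the optimal order in the sense of Definition~\ref{def:reach} when $k\le M^2$ or $1-\tau\ge M^{-2}$.

A gap remains in \eqref{eq:opt} when $M$ is much smaller than both $\sqrt k$ and $(1-\tau)^{-1/2}$. The lower bound does not cover methods that invert other stiffness matrices or use the spatial mesh directly, nor the solution cost for parameter-independent loads alone. Our results are theoretical, and the constants in sections~\ref{sec:layer} and~\ref{sec:lower} have not been optimized. Numerical experiments are needed to determine for which degrees the gains become visible. The extension to non-affine coefficients is also left open.

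%--------------------------------------------------------------------
\end{document}
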